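# Goal-Staying Sum-of-Costs Anonymous MAPF Is NP-Hard on Trees and Hard to Approximate on General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma recently proved that minimizing the sum-of-costs (SoC) in Anonymous Multi-Agent Path Finding (AMAPF) is NP-hard on general graphs when agents stay at their goals. We strengthen this theorem in three directions. First, unless P = NP, no polynomial-time algorithm has approximation ratio $27/20-\epsilon$ on general graphs, or $13/12-\epsilon$ on graphs of maximum degree three. Second, exact optimization is NP-hard on subdivided stars, and on trees of maximum degree three that are induced subgraphs of the 2D grid. Third, on general graphs the problem is W[1]-hard in the number of empty vertices. We also raise the known integrality gap of the goal-settlement linear program from $7/6$ to $\Omega(\sqrt N)$ for $N$ agents.

## I. Introduction

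In Anonymous Multi-Agent Path Finding (AMAPF), interchangeable agents must move without collisions from a set of starts to a set of goals on a graph [1]. Network flow minimizes makespan and total distance in polynomial time. It also minimizes the sum-of-costs (SoC) if agents disappear at their goals [2], [3].

Under the standard semantics, a finished agent remains on its goal. Ma [4] showed that minimizing SoC is then NP-hard. His reduction from 3-SAT tests whether a potential lower bound is met exactly, on graphs with cycles and unbounded degree. He suggests bounded degree, planar graphs, grids, and inapproximability as possible extensions. *Can goal-staying SoC be approximated arbitrarily well? Does it become easy when the graph offers no choice of route?*

We answer both questions negatively, assuming P ≠ NP. The starting point is a long path of vertices that are both starts and goals. If other agents must be fed through this path, none of its goals can settle until enough agents have left at its front. Several such paths that share an exit therefore behave like weighted jobs on one machine. This gives a lower bound on the cost of every solution, including solutions far from optimal.

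Our contributions for goal-staying AMAPF-SoC are:

1. The LP relaxation of [4] has integrality gap $\Omega(\sqrt N)$, already on subdivided stars (Proposition 3).
2. Unless P = NP, there is no polynomial-time $(27/20-\epsilon)$-approximation on general graphs, and no $(13/12-\epsilon)$-approximation at maximum degree three (Theorem 4).
3. Exact optimization is NP-hard on subdivided stars, and on trees of maximum degree three that are induced subgraphs of the grid (Theorem 10). The latter class covers bounded degree, planarity, and grids with obstacles at once.
4. On general graphs, the problem is W[1]-hard in the number of empty vertices (Theorem 13).

**Table I. Complexity of minimizing SoC.** Agents stay at goals unless noted. Inapproximability assumes P ≠ NP.

| Problem | Graph | Complexity | Reference |
|---|---|---|---|
| Anonymous (disappear) | general | P | [2], [3] |
| 2-colored | 2D grid with holes | NP-hard | [8] |
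| Labeled, 2-colored | subdivided star | NP-hard | [9] |
| Anonymous | general | NP-hard | [4] |
| Anonymous | general | $(27/20-\epsilon)$-inapprox. | **this work** |
| Anonymous | maximum degree 3 | $(13/12-\epsilon)$-inapprox. | **this work** |
| Anonymous | subdivided star; degree-3 grid tree | NP-hard | **this work** |
| Anonymous | general | W[1]-hard in number of empty vertices | **this work** |

## II. Related Work: Complexity of MAPF Variants

For labeled agents, minimizing SoC is NP-hard on general graphs [5], planar graphs [6], and grids with holes [7]. On grids, two teams of interchangeable agents suffice [8].

Trees were settled only recently. Geft [9] proved hardness of labeled and 2-colored SoC on subdivided stars. He also treated trees of maximum degree three, for total distance. Koyfman et al. [10] independently proved hardness of labeled SoC on trees. For a single team on a tree, Calvi et al. [11] gave an algorithm that is optimal for distance but not for SoC. Theorem 10 shows that one team already makes SoC hard on trees.

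For makespan with two teams, inapproximability factors of $4/3-\epsilon$ [12] and $3/2-\epsilon$ [13] are known. For anonymous SoC, the closest work is [4], and we know of no earlier constant-factor inapproximability result.

Several of our ingredients come from earlier work. Geft [9] uses the center of a star as a serial bottleneck and adds agents to magnify delays. Two literals sharing a bottleneck appear in [4], and Section VII uses the potential bound of that paper. Our set-cover argument follows Guha and Khuller's hardness proof for facility location [14], including its distances one and three and its repeated covering. The copies with weights $1/i^2$ adapt an idea of Feige, Lovász, and Tetali for min-sum set cover [15].

## III. Problem Formulation

An instance consists of an undirected graph $G=(V,E)$ and sets $S,D\subseteq V$ of $N$ starts and $N$ goals. At time $0$ there is one agent on each start. In *step* $t$, from time $t-1$ to time $t$, each agent waits or moves to a neighbor. Two agents may neither share a vertex nor swap along an edge. An agent may enter a vertex in the step in which another agent leaves it.

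In a solution, every agent eventually stays forever on some goal. The *settlement time* $T_g$ of a goal $g$ is the first time from which its final occupant never moves. The AMAPF-SoC problem is to minimize
$$\mathrm{SoC}=\sum_{g\in D}T_g ,$$
which equals the sum of the agents' completion times. No edge at $g$ is used after time $T_g$.

A vertex is a *resident* if it lies in $S\cap D$, a *source* if it lies in $S\setminus D$, a *sink* if it lies in $D\setminus S$, and *free* otherwise.

For a solution, let $f_t(u,v)$ be the number of moves $u\to v$ minus the number of moves $v\to u$ in steps $1,\dots,t$. Its final value $f(u,v)$ is the *net flow*. Conservation of agents gives net outflow $1$ at a source, $-1$ at a sink, and $0$ elsewhere.

## IV. Queues and Loss of Integrality

We first bound how early a goal behind a bottleneck can settle.

**Lemma 1.** *Let $v_0,v_1,\dots,v_r$ be a path with $r\ge1$ such that $v_r$ is a goal and $v_1,\dots,v_{r-1}$ have degree two. Let $e$ be the number of non-starts among $v_1,\dots,v_{r-1}$. In every solution, $T=T_{v_r}$ satisfies*
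$$f_T(v_1,v_0)\ge f(v_r,v_{r-1})-e .$$

*Proof.* The edge $v_rv_{r-1}$ is unused after time $T$, so $f_T(v_r,v_{r-1})=f(v_r,v_{r-1})$. The difference $f_T(v_r,v_{r-1})-f_T(v_1,v_0)$ is the increase in the number of agents on $v_1,\dots,v_{r-1}$. This increase is at most $e$. ∎

A *queue* at a vertex $h$, called its *hub*, is a path of degree-two residents whose front end is adjacent to $h$. By conservation, all edges incident to the queue carry the same net flow toward $h$. We call this value its *throughput*. It may be negative.

For weights $w_j>0$ and integer loads $p_j\ge0$, define
$$Q(w,p)=\sum_j w_jp_j+\sum_{j<j'}\min\{w_jp_{j'},\,w_{j'}p_j\}. \tag{1}$$
Given an order of the indices, let $C_j$ be the total load up to and including $j$. Each pair contributes one of its two terms in (1) to $\sum_jw_jC_j$, and sorting by increasing $p_j/w_j$ selects the smaller term for every pair. Hence $Q(w,p)$ is the minimum of $\sum_jw_jC_j$ over all orders. This is Smith's rule [16].

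**Lemma 2.** *Let disjoint queues $R_j$ share a hub, where $R_j$ has $w_j$ vertices and throughput $y_j$. If integers $p_j$ satisfy $0\le p_j\le\max\{y_j,0\}$ and $\sum_jp_j\le k$, then*
$$\sum_j\sum_{g\in R_j}\min\{T_g,k\}\ge Q(w,p).$$

*Proof.* Let $t_j$ be the step of the $p_j$-th move from $R_j$ into the hub, with $t_j=0$ if $p_j=0$. Lemma 1 with $e=0$ gives $T_g\ge t_j$ for all $g\in R_j$. Order the queues by $t_j$. At most one agent enters the hub per step, so $C_j\le t_j$. Also $C_j\le k$. The left side is therefore at least $\sum_jw_jC_j\ge Q(w,p)$. ∎

### A. Integrality Gap of the LP Relaxation

The relaxation in [4] has a horizon $H$ and variables $x_{uv}^t\in[0,1]$ for moving, or waiting if $u=v$, between times $t$ and $t+1$. They form a flow from $S$ at time $0$ to $D$ at time $H$, with unit vertex and edge capacities. Settlement variables $y_g^t\in[0,1]$ satisfy $y_g^H=1$ and
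$$x_{gg}^t+y_g^{t+1}-1\le y_g^t\le\min\{x_{gg}^t,y_g^{t+1}\}.$$
The objective is $\sum_{g\in D}\sum_{t<H}(1-y_g^t)$.

**Proposition 3.** *For every $k\ge1$, there is an instance on a subdivided star with $N=k^2+k$ agents whose integrality gap is at least $k/3$ for every $H\ge k+1$.*

*Proof.* Attach to a free hub $k$ sink leaves and $k$ queues of $k$ vertices. Put one source behind each queue. Every throughput is $1$, so Lemma 2 gives $\mathrm{SoC}\ge k^2(k+1)/2$.

In the relaxation, during each of the first $k$ steps, send $1/k$ along every edge on the paths from the sources to the hub. Forward the unit on the hub to the $i$-th leaf in step $i+1$. For a resident $g$, set $y_g^t=1-1/k$ for $t<k$ and $y_g^t=1$ afterward. For the $i$-th leaf, set $y_g^t=0$ for $t\le i$ and $y_g^t=1$ afterward. All constraints hold, and the objective is $k^2+\sum_{i=1}^k(i+1)=3k(k+1)/2$. ∎

## V. Inapproximability of AMAPF-SoC

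**Theorem 4.** *Let $\epsilon>0$. Unless P = NP, AMAPF-SoC has no polynomial-time algorithm with approximation ratio*

*(a) $13/12-\epsilon$ on connected graphs of maximum degree three, or*

*(b) $27/20-\epsilon$ on connected graphs with at most one vertex of degree greater than three.*

Both parts use an intermediate problem. A *station instance* consists of:

- a bipartite graph $\mathcal B$ between $k\ge1$ *clients* and a set of *facilities*, with no isolated client;
- a positive integer length $\ell_u$ for each client, equal for clients in the same component of $\mathcal B$;
- a positive integer weight $w_j$ for each facility;
- a partition of the facilities into *stations*.

Numbers are written in unary. An *assignment* $\varphi$ maps each client to a facility in its component. Client $u$ is *direct* if it is adjacent to $\varphi(u)$, and *indirect* otherwise. With loads $p_j=|\varphi^{-1}(j)|$, the cost is
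$$c(\varphi)=\sum_{u\text{ direct}}\ell_u+\sum_{u\text{ indirect}}3\ell_u+\sum_{\text{stations }\Gamma}Q_\Gamma, \tag{2}$$
where $Q_\Gamma$ is (1) restricted to $\Gamma$. The first two sums form the *connection cost*. Let $c_{\rm dir}$ be the minimum cost of an assignment in which all clients are direct.

### A. Reduction

Fix an integer $M\ge k$. Vertices are free unless stated otherwise.

*Junctions.* Each node $x$ of $\mathcal B$ becomes a path $J_x$ of $\deg(x)+1$ vertices, called ports. One port is reserved for each incident edge, and one is spare. The spare port of a client is a source.

*Corridors.* Each edge $uj$ of $\mathcal B$ becomes a path of $M\ell_u+2k$ edges between its two ports.

*Queues.* Each station has a hub. Facility $j$ has a queue of $Mw_j$ residents at the hub of its station. The rear of this queue is adjacent to the spare port of $J_j$.

*Exit.* A collector path has one vertex per station and is extended at one end by $k$ sinks. Each hub is joined to its own collector vertex through a buffer path of $k$ vertices.

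The graph is connected. The hub of $\Gamma$ has degree $|\Gamma|+1$, and all other vertices have degree at most three. Let $n_0\ge k$ be the number of vertices in the junctions, hubs, and exit. It does not depend on $M$.

### B. Correctness

**Lemma 5.** *The constructed instance has a solution with $\mathrm{SoC}\le Mc_{\rm dir}+7k^2n_0$.*

*Proof.* Let $\varphi$ attain $c_{\rm dir}$. Starting in step 1, each station serves its facilities in Smith's order, giving $p_j$ consecutive steps to facility $j$. In each such step, all agents in queue $j$, on the hub, and in the buffer advance by one vertex. This takes at most $k$ steps, so no buffer overflows. Since $Mw_j\ge p_j$, exactly the last $p_j$ vertices of queue $j$ become empty. The agents that remain in the queues never move again. Their total cost is at most $M\sum_\Gamma Q_\Gamma$.

After time $k$, the $k$ expelled agents go to the sinks one at a time. We always send the waiting agent nearest to the sinks to the farthest empty sink, so its route is clear. Each of these agents completes by time $k+kn_0\le2kn_0$.

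From time $0$, the agent of client $u$ walks to the last inner vertex of the corridor toward $\varphi(u)$. These routes are disjoint, and the agent arrives by time $M\ell_u+2k+n_0$. This time exceeds $k$ and is the same for all clients of one facility. From then on, these clients enter the queue one at a time, each going to the deepest empty vertex. A trip takes at most $n_0+k$ steps. Thus the agent of $u$ completes by time $M\ell_u+5kn_0$. Summing the three contributions proves the bound. ∎

**Lemma 6.** *From any solution, one can compute in polynomial time an assignment $\varphi$ with $Mc(\varphi)\le\mathrm{SoC}$.*

*Proof.* The net flow is constant along each corridor, so it defines an integral flow on $\mathcal B$. Each client has net outflow $1$. Facility $j$ has net inflow equal to the throughput $y_j$ of its queue.

Decompose this flow, following its orientation, into cycles and unit paths from nodes of positive net outflow to nodes of positive net inflow. Exactly one path starts at each client $u$. Let $\varphi(u)$ be the facility where it ends. Then $p_j\le\max\{y_j,0\}$ and $\sum_jp_j=k$. Lemma 2 gives
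$$\sum_{g\in D}\min\{T_g,k\}\ge M\sum_\Gamma Q_\Gamma. \tag{3}$$

The path of $u$ uses at least one corridor, and at least three if $u$ is indirect, because $\mathcal B$ is bipartite. Removing $k$ edges from both ends of any of these corridors leaves $M\ell_u$ middle edges. Corridors are initially empty, so no middle edge is used in the first $k$ steps. Each middle edge is traversed at least as often as its corridor occurs in the decomposition.

The number of moves after time $k$ is therefore at least $M$ times the connection cost. It is also at most $\sum_g\max\{T_g-k,0\}$. Adding (3) proves the claim. ∎

Since $c_{\rm dir}\ge1$, choosing $M=\lceil7k^2n_0/\delta\rceil$ gives the following.

**Corollary 7.** *Fix $\delta\in(0,1]$. A polynomial-time $\rho$-approximation for the constructed AMAPF instances yields, in polynomial time, an assignment of cost at most $(1+\delta)\rho\,c_{\rm dir}$.*

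### C. The Gap at Maximum Degree Three

Håstad [17] proved the following for every $\eta>0$ and CNF formulas with exactly three literals per clause. It is NP-hard to distinguish satisfiable formulas from those in which every truth assignment violates at least a $1/8-\eta$ fraction of the clauses.

*Proof of Theorem 4(a).* The clients are the $k$ clauses, and the facilities are the literals. Join each clause to its literals. The two literals of a variable form a station, so the AMAPF graph has maximum degree three. Set all $\ell_u=1$ and all $w_j=2$. An assignment with $z$ indirect clients has cost
$$3k+2\Big(z+\sum_{\text{variables }X}\min\{p_X,p_{\neg X}\}\Big).$$

If the formula is satisfiable, sending each clause to a true literal in it gives $c_{\rm dir}=3k$.

Conversely, given any assignment, make the literal with larger load true for each variable, breaking ties arbitrarily. A violated clause is either indirect or assigned to a false literal. Hence the quantity in parentheses is at least the number of violated clauses. In Håstad's negative case, every assignment thus costs at least $(13/4-2\eta)k$.

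For $\rho<13/12$ and sufficiently small $\eta$ and $\delta$, Corollary 7 distinguishes the two cases. ∎

### D. The Gap on General Graphs

Dinur and Steurer [18] proved that, for every $\alpha>0$, approximating Set Cover on $n$ elements within $(1-\alpha)\ln n$ is NP-hard.

Consider a set system on $n$ elements that has a cover with at most $d$ sets. Fix a positive integer constant $m$, and put $\Lambda=(m!)^2$ and $\mathcal H_m=\sum_{i=1}^m1/i$. Let $\mathcal B$ consist of $m$ disjoint copies of the incidence graph, with elements as clients and sets as facilities. In copy $i$, set
$$w_j=\Lambda/i^2,\qquad \ell_u=3d\Lambda/i .$$
All facilities form one station. We write $\hat c=c/(\Lambda dn)$ for normalized costs.

In every copy, assign the elements directly to the cover. Serve the unloaded facilities first and then the copies in increasing order. Copy $i$ has at most $d$ loaded facilities, each with $C_j\le in$, so their normalized contribution is at most $1/i$. Its normalized connection cost is $3/i$. Hence
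$$\hat c_{\rm dir}\le4\mathcal H_m. \tag{4}$$

Now fix an arbitrary assignment $\varphi$. Let $z_i$ be the fraction of the clients of copy $i$ that are indirect. Let $a_j$ be $d/n$ times the number of direct clients assigned to facility $j$. Define
$$\psi(a)=\min\{\tfrac52a,\sqrt a\},\qquad \Psi_i=\frac52z_i+\frac1d\sum_{j\text{ in copy }i}\psi(a_j).$$

**Lemma 8.** *Every assignment satisfies*
$$\hat c(\varphi)\ge\sum_{i=1}^m\frac1i\Big(\frac{39}{25}+\frac{12}5\Psi_i\Big)-4 .$$

*Proof.* Ignore unloaded facilities. For facility $j$ in copy $i$, put $x_j=p_j/n$ and $\sigma_j=1/(i\sqrt{dx_j})$. Let $X(r)=\sum_{j:\sigma_j\ge r}x_j$. By (1), summing over ordered pairs,
$$\frac{Q}{\Lambda dn}\ge\frac12\sum_{j,j'}x_jx_{j'}\min\{\sigma_j,\sigma_{j'}\}^2=\int_0^\infty rX(r)^2\,dr .$$
Completing the square gives $rX^2\ge\frac{12}5X-\frac{36}{25r}$. We integrate this over $[1/m,5/2]$ and discard the rest of the integral. Since $\sum_jx_j=m$,
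$$\frac{Q}{\Lambda dn}\ge\frac{12}5\Big(\sum_jx_j\min\{\sigma_j,\tfrac52\}-1\Big)-\frac{36}{25}\ln\frac{5m}2 .$$
For $j$ in copy $i$, we have $dx_j\ge a_j$, and therefore
$$x_j\min\{\sigma_j,\tfrac52\}\ge\frac{\psi(dx_j)}{di}\ge\frac{\psi(a_j)}{di}.$$
Moreover, $\frac{12}5+\frac{36}{25}\ln\frac{5m}2\le4+\frac{36}{25}\mathcal H_m$. Adding the normalized connection cost $\sum_i(3+6z_i)/i$ proves the lemma. ∎

Fix $\beta>1$. Call a family of $J$ sets *efficient* if $1\le J\le7d$ and it leaves at most $ne^{-\beta J/d}$ elements uncovered. Put $t_0=4/25$. For $t\ge t_0$, let $\mathcal F_{i,t}$ consist of the sets whose facility in copy $i$ has $a_j>t$.

**Lemma 9.** *If no $\mathcal F_{i,t}$ with $t\ge t_0$ is efficient, then $\Psi_i\ge8/(5\beta)$.*

*Proof.* All sums range over copy $i$. Let $J=|\mathcal F_{i,t}|$. Since $\sum_ja_j\le d$, we have $J\le d/t_0<7d$. By hypothesis, the uncovered fraction of elements is at least $e^{-\beta J/d}$. This also holds when $J=0$.

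An uncovered element is either indirect or directly assigned to a facility with $a_j\le t$. Consequently,
$$\Phi(t):=z_i+\frac1d\sum_j\min\{a_j,t\}\ \ge\ \frac{tJ}d+e^{-\beta J/d}\ \ge\ \frac1\beta\min_{y\ge0}\,(ty+e^{-y}).$$
The minimum equals $t(1-\ln t)$ for $t\le1$ and equals $1$ for $t\ge1$.

Direct integration gives, for every $a\ge0$,
$$\psi(a)=\frac54\min\{a,t_0\}+\int_{t_0}^\infty\frac{\min\{a,t\}}{4t^{3/2}}\,dt,\qquad \frac52=\frac54+\int_{t_0}^\infty\frac{dt}{4t^{3/2}} .$$
Thus $\Psi_i=\frac54\Phi(t_0)+\int_{t_0}^\infty\Phi(t)/(4t^{3/2})\,dt$, and
$$\begin{aligned}\beta\Psi_i&\ge\frac{1-\ln t_0}5+\int_{t_0}^1\frac{1-\ln t}{4\sqrt t}\,dt+\int_1^\infty\frac{dt}{4t^{3/2}}\\&=\frac{1-\ln t_0}5+\Big(\frac32-\frac{3-\ln t_0}5\Big)+\frac12=\frac85 .\qquad∎\end{aligned}$$

*Proof of Theorem 4(b).* There is only one station, so only its hub can have degree above three. Suppose a polynomial-time algorithm has ratio $\rho<27/20$ on such graphs. Choose constants $\delta\in(0,1]$ and $\beta>1$ with $(1+\delta)\rho\beta<27/20$. Then choose $m$ so large that
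$$4(1+\delta)\rho\,\mathcal H_m<\frac{27}{5\beta}\mathcal H_m-4. \tag{5}$$
By Corollary 7 and (4), we can compute an assignment whose normalized cost is at most the left side of (5). If no $\mathcal F_{i,t}$ were efficient, Lemmas 8 and 9 would make its normalized cost at least
$$\Big(\frac{39}{25}+\frac{96}{25\beta}\Big)\mathcal H_m-4\ \ge\ \frac{27}{5\beta}\mathcal H_m-4,$$
a contradiction. There are only polynomially many distinct families $\mathcal F_{i,t}$, so we can find an efficient one.

Add this family to the cover and repeat on the uncovered elements, which still have a cover of size at most $d$. Suppose $J'$ sets are chosen before the last round. Then $1\le ne^{-\beta J'/d}$, and the last round adds at most $7d$ sets. The resulting cover has size at most $d(\beta^{-1}\ln n+7)$.

Run this procedure for every $d$ up to the number of sets, abandon any run that finds no efficient family, and return the smallest cover. For some fixed $\alpha>0$ and all large $n$, its ratio is at most $(1-\alpha)\ln n$. Instances with bounded $n$ can be solved exactly. By [18], P = NP. ∎

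## VI. NP-Hardness of AMAPF-SoC on Trees

**Theorem 10.** *Computing a minimum-SoC solution is NP-hard*

*(a) on subdivided stars, and*

*(b) on trees of maximum degree three that are induced subgraphs of the 2D grid.*

We use two single-machine scheduling problems. Each has $n$ jobs with integer lengths $p_j\ge1$ and weights $w_j\ge1$, and an integer bound $K\ge0$. Let $C_j$ be the completion time of job $j$.

- *Release dates.* Job $j$ may run only from an integer time $r_j\ge0$ onward and may be preempted. Is $\sum_jw_jC_j\le K$ achievable? [19]
- *Weighted tardiness.* Job $j$ has an integer due date $d_j$, and jobs run consecutively from time $0$. Is $\sum_jw_j\max\{C_j,d_j\}\le K$ achievable? This objective is total weighted tardiness plus the constant $\sum_jw_jd_j$. [20], [21]

Both problems are strongly NP-hard, so we may assume that all numbers are polynomially bounded.

### A. Subdivided Stars

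Take an instance with release dates. Some optimal schedule preempts only at integer times and ends by $H=\max_jr_j+\sum_jp_j$. To obtain one, always run the available job that comes first in an optimal completion order.

Put $k=\sum_j(r_j+p_j)$ and $M=k(H+k+1)+1$. Attach $k$ sink leaves to a free hub. For each job $j$, also attach a leg consisting, from the hub outward, of
$$r_j\text{ free vertices},\qquad Mw_j\text{ residents},\qquad r_j+p_j\text{ sources}.$$

**Lemma 11.** *A schedule of value at most $K$ exists if and only if there is a solution with $\mathrm{SoC}<M(K+1)$.*

*Proof.* Take such a schedule, of the form above. Advance all agents on leg $j$ toward the hub in steps $1,\dots,r_j$, and in each step $t$ such that job $j$ runs during $[t-1,t]$. An agent on the hub moves to an unused sink in the next step. At most one agent enters the hub per step, so there are no collisions.

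At time $C_j$, the sources of leg $j$ are empty and the rest of the leg is full. The agents on its residents now stay forever. After time $H$, feed the agents on the free vertices through the hub, one per step. All sinks settle by time $H+k+1$. Hence $\mathrm{SoC}\le MK+M-1$.

Conversely, suppose $\mathrm{SoC}<M(K+1)$. Let $t_j$ be the earliest settlement time of a resident of leg $j$. Then $\sum_jw_jt_j\le K$. Each of these residents passes net flow $r_j+p_j$ toward the hub. By Lemma 1 with $e=r_j$, the net flow from leg $j$ into the hub is at least $p_j$ at time $t_j$.

At all times up to $r_j$ this net flow is at most zero, since no agent that starts on the leg can have reached the hub. Thus an agent enters the hub from leg $j$ in at least $p_j$ of the steps $r_j+1,\dots,t_j$. Run job $j$ during $p_j$ of those steps. Different legs use different steps, so the schedule is feasible and $C_j\le t_j$. ∎

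### B. Grid Trees of Maximum Degree Three

Take a weighted-tardiness instance. Since $C_j\ge p_j$, replacing $d_j$ by $\max\{d_j,p_j\}$ does not change the objective. We may therefore put $r_j=d_j-p_j\ge0$.

*Trunk.* The points $(x,0)$ for $1\le x\le4n$ and $(4j,1)$ for $1\le j\le n$ are residents.

*Main drain.* The first $\sum_jp_j$ points of $(0,0),(-1,0),\dots$ are sinks.

*Branch $j$.* The point $b_j=(4j,2)$ is a resident. A *tooth* runs upward from $(4j,3)$ and contains, in order,

1. a *job block* of $Mw_j$ residents;
2. $p_j$ sources;
3. a *guard block* of $M'$ residents;
4. $r_j$ sources.

The branch also has a *side drain* of $r_j$ sinks, namely the first $r_j$ points of $(4j+1,2),(4j+2,2),(4j+2,3),(4j+2,4),\dots$.

These points induce a tree of maximum degree three in the grid. Let $n_1=6n+\sum_jd_j$ be the number of goals outside the job and guard blocks. Set
$$H=\sum_jd_j,\qquad M=n_1H+1,\qquad M'=M(K+1),\qquad Z=M'\Big(1+\sum_jr_j\Big).$$
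The guard blocks will keep $b_j$ busy for the first $r_j$ steps. This stops other branches from borrowing the empty space in its side drain.

**Lemma 12.** *An order of value at most $K$ exists if and only if there is a solution with $\mathrm{SoC}<Z$.*

*Proof.* Given such an order, let $A_j=\{C_j-p_j+1,\dots,C_j\}$. Let $A'_j$ consist of the $r_j$ smallest positive integers outside $A_j$. Then $A_j\cup A'_j$ contains $1,\dots,r_j$, and its largest element is $\max\{C_j,d_j\}$.

In each step of $A_j$, take the path from the outermost occupied source of tooth $j$ to the first empty vertex of the main drain. Advance every agent on it by one vertex. In each step of $A'_j$, do the same toward the side drain of branch $j$.

Each such operation empties the first vertex of its path, fills the last, and keeps the others occupied. Paths used in the same step are disjoint because the sets $A_j$ are disjoint. Guard block $j$ is used only in steps $1,\dots,r_j$. Job block $j$ is unused after time $\max\{C_j,d_j\}$. By time $H$, all goals are occupied and all motion has ended. Therefore
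$$\mathrm{SoC}\le M'\sum_jr_j+MK+n_1H<Z .$$

Conversely, suppose $\mathrm{SoC}<Z$. Every vertex of guard block $j$ passes net flow $r_j$, so it settles no earlier than time $r_j$. The guard blocks thus cost at least $M'\sum_jr_j$, which leaves less than $M'$ for everything else. This has two consequences:

- Each guard block $j$ has a vertex $g_j$ with $T_{g_j}=r_j$.
- If $t_j$ is the earliest settlement time in job block $j$, then $\sum_jw_jt_j\le K$.

Also $t_j\ge d_j$, because the job block passes net flow $d_j$.

Let $o_j(t)$ be the net flow from $b_j$ into the trunk by time $t$. It equals the number of empty vertices in branch $j$ at time $t$, minus $r_j$. We claim that
$$o_j(t)\ge0\ \text{ for all }t,\qquad o_j(t)\ge p_j\ \text{ for }t\ge t_j. \tag{6}$$

Apply Lemma 1 with $e=0$ to the path from $b_j$ to $g_j$. It shows that an agent enters $b_j$ from the tooth in each of the first $r_j$ steps. No agent can enter $b_j$ from the trunk in those steps, so $o_j(t)\ge0$ for $t\le r_j$.

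From time $r_j$ on, the settled goal $g_j$ seals off the part of the tooth above it. That part must already have its final number $r_j$ of empty vertices, so again $o_j(t)\ge0$. Similarly, from time $t_j$ on, a settled vertex of the job block seals off $r_j+p_j$ empty vertices. This proves (6).

The trunk is initially full and loses at most one agent per step to the main drain. Hence $\sum_jo_j(t)\le t$. Together with (6), this gives
$$\sum_{j:\,t_j\le t}p_j\le t\qquad\text{for every }t\ge0 .$$
Ordering the jobs by $t_j$ therefore yields $C_j\le t_j$. So $\max\{C_j,d_j\}\le t_j$, and this order has value at most $K$. ∎

*Proof of Theorem 10.* Both constructions have polynomial size because the scheduling data are polynomially bounded. Lemma 11 gives (a), and Lemma 12 gives (b). ∎

## VII. W[1]-Hardness with Few Empty Vertices

**Theorem 13.** *On general graphs, deciding whether an AMAPF instance has a solution within a given SoC bound is W[1]-hard parameterized by $|V|-N$. The same holds for the parameter $|S\setminus D|$.*

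Slivkins [22] showed that connecting $q$ given terminal pairs by edge-disjoint paths in a directed acyclic graph is W[1]-hard in $q$. Add a private arc into each origin and out of each destination, and pass to the line digraph. This gives the same hardness for vertex-disjoint paths between $2q$ distinct terminals $s_i,t_i$.

We also use the potential bound of [4]. Let $\lambda:V\to\mathbb Z$ change by at most one along each edge. An agent gains at most one unit of potential per step, so
$$\mathrm{SoC}\ge B_\lambda:=\sum_{g\in D}\lambda(g)-\sum_{s\in S}\lambda(s).$$
Equality holds exactly when every agent gains one unit in every step until it completes.

*Proof of Theorem 13.* Let $\lambda(v)$ be twice the position of $v$ in a topological order. Replace each arc $(u,v)$ by an undirected path of $\lambda(v)-\lambda(u)\ge2$ edges, along which $\lambda$ increases in unit steps. Make all these vertices residents.

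Attach to $s_i$ a tail of $i$ sources, with $\lambda$ decreasing in unit steps away from $s_i$. Attach to $t_i$ a tail of $i$ sinks, with $\lambda$ increasing in unit steps away from $t_i$. Then $|V|-N=|S\setminus D|=q(q+1)/2$. The SoC bound is $B_\lambda$.

Given disjoint paths, extend each by its two tails. Advance all agents on the $i$-th path in steps $1,\dots,i$. This is a solution of cost $B_\lambda$.

Conversely, take a solution of cost $B_\lambda$. The moves of step 1 increase $\lambda$, so they form vertex-disjoint directed paths. Each maximal path ends at an initially empty vertex, which must be the first vertex of a sink tail. Hence there are at most $q$ maximal paths. The agent at the outer end of each source tail must move, and no increasing move enters that vertex. So there are exactly $q$ paths, and the $i$-th leads through $s_i$ to $t_{\pi(i)}$ for some permutation $\pi$.

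Extend each path through its sink tail. Every vertex off these paths holds an agent that waited in step 1 and therefore never moves. No edge joins two different paths. Indeed, every edge has a subdivision or tail vertex as an endpoint, and if such a vertex lies on one of the paths, then all its neighbors lie on the same path.

Each path therefore keeps its agents, so it contains equally many sources and sinks. This forces $\pi(i)=i$, and the paths solve the disjoint-paths instance. ∎

## VIII. Discussion and Conclusion

Goal-staying AMAPF-SoC has no polynomial-time approximation scheme unless P = NP, even at maximum degree three. Its exact version is NP-hard even on trees. Both results come from the same effect: a delay at a bottleneck is paid by every occupied goal that must still pass agents toward it. The settlement LP can largely avoid this cost by serving all queues fractionally, which explains its unbounded integrality gap.

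Several questions remain. We give no matching approximation algorithm and do not claim that $27/20$ or $13/12$ is optimal. In particular, we do not know whether any constant ratio is achievable on general graphs. Our tree reductions concern exact optimization and leave room for an approximation scheme on trees. Finally, our grid instances contain obstacles, so they do not settle the complexity on obstacle-free rectangular grids.
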